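# Self-Calibrating Alignment of a Strapdown INS: Critical Attitude Paths and the Sufficiency of Two Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strapdown inertial navigation system (INS) is rotated about a fixed pivot at a nonpolar site, and only its own outputs are recorded. Its motion, attitude, latitude and lever arm are unknown, as are all biases, scale factors and misalignments. We classify the attitude paths along which these quantities are globally observable. The model is noise-free, with affine sensors of known handedness and known magnitudes of gravity and of the Earth rate. Exactly three explicit families of piecewise smooth paths are critical. Any other path, run with a generic timing, determines all 28 unknown parameters, whatever the sensors and the lever arm. A critical path leaves a continuum of solutions under every timing when the lever arm is zero. For successive fixed-axis turns with polynomial speed ramps, no genericity is needed: two turns of any size about distinct nonvertical axes suffice, and one never does. Under the same timing conditions, we also settle the lever-arm problem left open by Wu et al.

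## I. INTRODUCTION

A strapdown INS must be calibrated and aligned before it navigates. Both tasks are commonly done by rotating it on the ground, with gravity and the Earth rate as references. It is therefore a basic question which rotations determine the unknowns when the motion itself is not measured.

The classical analyses concern linearized error models [2–4]. Wu et al. [1] studied the nonlinear equations, with the attitude and the two bias vectors unknown. They found that successive rotations about two axes give observability, whereas one axis usually leaves two solutions. They named the lever arm between the rotation center and the sensors as the next obstacle.

Calibration without a precision table is established practice. Methods use many still positions [5], sequences of rotations [6], or turntable runs in which the lever arm is also estimated [7]. The global approach has been used to design rotation schemes [8] and to obtain sufficient rank conditions for magnetometer calibration [9]. For camera-aided systems, a constant component of angular rate or acceleration is known to obstruct inertial calibration [10]. To our knowledge, three points have remained open.

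1) There is no necessary and sufficient condition on the attitude path for global self-calibration.

2) The least number of turns that calibrates and aligns the system is unknown.

3) A uniqueness proof must exclude false solutions whose motion is unlike the true one. The proof of Theorem 3 in [1], for example, takes the rotation rate to be constant for every candidate solution.

This paper addresses all three. Section II states the problem, and Section III proves the theorems. Section IV constructs an ideal observer, and Section V concludes.

There are two contributions. The first is the complete list of critical paths (Theorem 2). It implies that, at a known nonzero latitude and with generic timing, any path that calibrates every unit on a perfectly instrumented table also does so with no instruments. The second is an exact criterion for tumbling programs with speed ramps, by which the minimum number of turns is two (Theorem 3). These results are inertial counterparts of Sturm's critical motion sequences [11] and Hartley's calibration of a camera from two rotations [12].

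## II. PROBLEM STATEMENT OF SELF-CALIBRATION AND OBSERVABILITY

Choose units of time and length in which the Earth rate and the magnitude of gravity both equal 1. Gravity is taken to be uniform over the apparatus. Let $u$ and $w$ be the upward direction and the Earth's axis, expressed in the body frame. They are unit vectors with $u\cdot w=\sin L$, where $L$ is the latitude. For true and candidate states alike, we assume $|L|<\pi/2$. Giving the pair $(u,w)$ is then equivalent to giving the attitude matrix and the latitude.

Let $a$ and $\omega$ be the body rates relative to inertial space and to the Earth. Then

$$\dot u=u\times\omega,\qquad \dot w=w\times\omega,\qquad \omega=a-w. \tag{1}$$

The sensors sit at a constant body-frame displacement $l$ from an Earth-fixed pivot, so their ground velocity is $\omega\times l$. The specific force is

$$\begin{aligned}f&=u+\dot\omega\times l+\omega\times(\omega\times l)+2w\times(\omega\times l)\\&=u+\dot a\times l+a\times(a\times l)-w\times(w\times l).\end{aligned} \tag{2}$$

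The recorded outputs are

$$y_g=K_ga+b_g,\qquad y_a=K_af+b_a, \tag{3}$$

with constant biases $b_g,b_a$ and constant matrices $K_g,K_a$ of positive determinant. No error is assumed small.

A *state* is a tuple $(u(0),w(0),K_g,K_a,b_g,b_a,l)$. The choice of body axes is a convention, so we identify states related by a constant rotation of those axes. This leaves 28 parameters.

A state is *consistent* with a record if the solution of (1), driven by $a=K_g^{-1}(y_g-b_g)$, reproduces $y_a$ through (2) and (3) wherever the record is smooth. The system is *observable* if the true state is the only consistent one. No restriction is placed on a candidate's motion.

We describe a motion by its path and its timing. A *path* is a continuous attitude curve with parameter $s$, made of finitely many closed $C^\infty$ pieces. With a prime for $d/ds$,

$$u'=u\times\sigma,\qquad w'=w\times\sigma,\qquad \sigma(s)\ne0. \tag{4}$$

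A *timing* runs through each piece in a prescribed time, by a $C^\infty$ function $s(t)$ with $v=\dot s>0$ in the interior. Thus $\omega=v\sigma$. End conditions such as zero speed may be prescribed, and still intervals may be inserted between pieces. A statement holds for a *generic* timing if it holds on a residual, and hence dense, set of timings in the $C^\infty$ topology.

A *turn* is a rotation about a fixed axis through the pivot, with a strictly increasing, piecewise smooth angle $\theta(t)$. It is *ramped* if $\theta$ is a polynomial of degree at least two on some subinterval and $\ddot\theta$ is not constant over the whole turn. Trapezoidal and polynomial S-curve speed profiles are ramped. A *ramped program* is a finite sequence of ramped turns.

A path is *critical* if it is of one of the following types, for some constant unit vector $n$.

- **Type I:** $n\cdot u$ is constant. The gravity direction, seen from the body, stays on one circle.
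- **Type II:** $n\cdot w$ is constant and $n\cdot\sigma=0$. A body axis cones around the Earth's axis, with no spin about itself.
- **Type III:** $\sigma$ is everywhere parallel to $n+w$. A body-fixed cone rolls on an equal cone around the Earth's axis.

Every rotation about a single fixed axis is of type I. So is every motion of a two-axis table whose outer axis is vertical.

## III. GLOBAL OBSERVABILITY OF SELF-CALIBRATION

Four lemmas are needed. They are proved in the Appendix. A set is *planar* if it lies in an affine plane.

**LEMMA 1** *Let $q$ be a real polynomial of degree at most two that is not identically zero on the unit sphere $S^2$. Let $\Gamma$ be the complex projective curve that it cuts on the sphere.*

1) *Either $\Gamma$ is an irreducible quartic, or its real points lie in the union of two circles and a finite set.*

2) *If $U$ is a connected nonplanar set of real points of $\Gamma$, every polynomial of degree at most two that vanishes on $U$ is a constant multiple of $q$ on $S^2$.*

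**LEMMA 2** *Let $U\subset S^2$ be connected and nonplanar, and let $\det A>0$. If $|Au+d|=1$ and $u\cdot(Au+d)$ is constant on $U$, then $A=I$ and $d=0$.*

**LEMMA 3** *If a solution of (1) and (2) has constant $a$ and $f$ on an interval, then $\omega=0$ there.*

**LEMMA 4** *Let $X,Y$ be smooth vector fields on a second countable manifold, and let $\mathcal E$ be a countable family of smooth functions on it. A generic timing has the following property. If $\dot x=vX(x)+Y(x)$ and*

$$E_0(x)+E_1(x)v+E_2(x)v^2+E_3(x)\dot v=0$$

*on an open interval, with all $E_i\in\mathcal E$, then every $E_i(x(t))$ vanishes on that interval.*

Lemma 4 is an elementary variant of Sussmann's principle that generic inputs are universal [13].

### A. Reduction to the Attitude Path

Mark a consistent state with tildes. By (3),

$$\tilde a=Ba+d_g,\qquad \tilde f=Af+d_a,$$

where $B=\tilde K_g^{-1}K_g$ and $d_g=\tilde K_g^{-1}(b_g-\tilde b_g)$, and $A,d_a$ are defined likewise for the accelerometers. Rotating the candidate's body axes multiplies $A,B,d_a,d_g$ on the left by a common rotation.

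**THEOREM 1** *For a generic timing of any path, and for every ramped program, each consistent state satisfies*

$$\tilde u=Au+d_a,\qquad \tilde w=Bw+d_g, \tag{5}$$

$$\tilde u'=\tilde u\times B\sigma,\qquad \tilde w'=\tilde w\times B\sigma, \tag{6}$$

$$B\sigma\times\tilde l=A(\sigma\times l),\qquad \tilde w\times(B\sigma\times\tilde l)=A\big(w\times(\sigma\times l)\big) \tag{7}$$

*along the path. The generic set of timings does not depend on the sensors or the lever arm.*

**PROOF OF THEOREM 1** Put $m=B\sigma$ and $V=Bw+d_g$, so that $\tilde a=vm+V$. The candidate obeys

$$\dot{\tilde u}=\tilde u\times(vm+V-\tilde w),\qquad \dot{\tilde w}=\tilde w\times(vm+V-\tilde w). \tag{8}$$

Substituting (2) into $\tilde f=Af+d_a$ gives

$$E_0+E_1v+E_2v^2+E_3\dot v=0, \tag{9}$$

where

$$\begin{aligned}
E_0&=\tilde u-\tilde w\times(\tilde w\times\tilde l)+V\times(V\times\tilde l)-Au-d_a,\\
E_1&=V'\times\tilde l+m\times(V\times\tilde l)+V\times(m\times\tilde l)-2A\big(w\times(\sigma\times l)\big),\\
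E_2&=m'\times\tilde l+m\times(m\times\tilde l)-A\big(\sigma'\times l+\sigma\times(\sigma\times l)\big),\\
E_3&=m\times\tilde l-A(\sigma\times l).
\end{aligned}$$

It suffices to prove that every $E_i$ vanishes and that $\tilde w=V$. Then $E_0=0$ gives (5), and (8) gives (6). Since $V'=V\times m$, the equations $E_3=E_1=0$ become (7).

*Generic timing.* Work inside one piece. Let $x$ consist of $s,\tilde u,\tilde w$ and the constants $A,B,d_a,d_g,l,\tilde l$. Equation (8) and $\dot s=v$ have the form $\dot x=vX+Y$. Let $\mathcal E$ contain zero, the components of the $E_i$, and all their iterated derivatives along $X$ and $Y$.

By Lemma 4, every $E_i$ vanishes along $x(t)$. Differentiating $E_0=0$ gives $vXE_0+YE_0=0$, so $YE_0=0$ by the same lemma. By induction, $Y^jE_0=0$ along $x(t)$ for all $j$.

Fix $t$ and follow the flow of $Y$ from $x(t)$. This flow holds $s$ fixed and is analytic, so $E_0$ stays zero on it. It therefore solves the candidate's equations (1) and (2) with constant rate $V(s)$ and constant specific force $Au(s)+d_a$. Lemma 3 gives $\tilde w=V$.

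*Ramped turn.* Take $s=\theta$. Then $\sigma,m,E_2,E_3$ are constant, and $E_1$ is a trigonometric polynomial in $\theta$.

Extend the polynomial $\theta(t)$ from the ramp to all real $t$, and extend the solution of (8) with it. Equation (9) persists by analyticity, and $E_0$ stays bounded. As $t\to\infty$, we have $|v|\to\infty$ and $\dot v=o(v)$. Hence $E_2=0$. Next $E_1(\theta(t))\to0$, so $E_1\equiv0$ by periodicity. Finally, the polynomial $E_3\dot v$ is bounded and thus constant. So $E_0$ is constant on the ramp, and there

$$F=\tilde u-\lambda\tilde w,\qquad \lambda=\tilde w\cdot\tilde l,$$

is a trigonometric polynomial in $\theta$.

Work on a subinterval of the ramp where $v>0$. Call a function *algebraic* if it is algebraic over $\mathbb R(\cos\theta,\sin\theta)$. Such functions are closed under $d/d\theta$. The speed $v$ is not algebraic, since otherwise $t$, and then $\theta$, would be. With $c=\sin\tilde L$,

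$$|F|^2=1-2c\lambda+\lambda^2>0,\qquad F\cdot\tilde w=c-\lambda.$$

Thus $\lambda$ and $F\cdot\tilde w$ are algebraic. We show that $\tilde w$ is algebraic too.

If $\lambda$ is constant, (8) gives

$$F\times\tilde w=F\times V+v(F\times m-F').$$

The left side has constant norm and $v$ is not algebraic, so the coefficient of $v$ vanishes. Then $F\times\tilde w$ is algebraic, and hence so is $\tilde w$.

If $\lambda$ is not constant, then $F\times\tilde l\not\equiv0$. Otherwise $\lambda$ would satisfy the quartic equation $(c-\lambda)^2|\tilde l|^2=\lambda^2(1-2c\lambda+\lambda^2)$. The three quantities $F\cdot\tilde w$, $\tilde l\cdot\tilde w$ and $|\tilde w|=1$ now determine $\tilde w$ algebraically.

In both cases $\tilde u=F+\lambda\tilde w$ is algebraic. Rewrite (8) as

$$v(\tilde u'-\tilde u\times m)=\tilde u\times(V-\tilde w),\qquad v(\tilde w'-\tilde w\times m)=\tilde w\times(V-\tilde w).$$

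Because $v$ is not algebraic, both sides of both equations vanish. So $\tilde w=V$, and $(\tilde u,\tilde w)$ rotates about $m$ uniformly in $\theta$.

Continue this rotation to all $\theta$. It still has $\tilde w=V$, by analyticity, and therefore solves (8) under any timing. By uniqueness, it is the candidate's motion on the whole turn. Then $E_0$ is analytic in $\theta$ and constant on the ramp, hence constant on the turn. By (9), $E_3\ddot\theta$ is constant on the turn. Since $\ddot\theta$ is not, $E_3=E_0=0$. ∎

### B. Arbitrary Attitude Paths

**THEOREM 2** *Consider any path.*

1) *If it is not critical, then for a generic timing the system is observable for all $K_g,K_a,b_g,b_a$ and $l$.*

2) *If it is critical and $l=0$, every timing leaves a continuum of consistent states.*

3) *If the latitude is known and nonzero, claim 1 holds for every path that is not of type I or II.*

**PROOF OF THEOREM 2** In Steps 1–3, assume that the path is not of type I. Then $\sigma$ does not have a fixed direction, and $w$ is not constant. Take a consistent state and apply Theorem 1. Equations (4)–(6) keep their form under a change of the parameter $s$.

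*Step 1: The gyroscope equation.* Put

$$D=\frac{B^TB}{\det B}-I,\qquad \epsilon=B^{-1}d_g.$$

Equations (5) and (6) give $Bw'=B(w+\epsilon)\times B\sigma$. Multiplying by $B^T/\det B$ yields

$$Dw'=\epsilon\times\sigma. \tag{10}$$

Suppose $D=0$. Then $B$ is a rotation, and (10) gives $\epsilon=0$. Normalize $B=I$. By (4) and (6), $u\cdot\tilde u$ is constant, so Lemma 2 gives $A=I$ and $d_a=0$. By (7), $\sigma\times(\tilde l-l)=0$, so $\tilde l=l$. The state is the true one.

From now on, assume $D\ne0$.

*Step 2: $w$ describes a circular arc, with $w'\neq0$, on some interval $J$.* Choose a unit vector $k$ and a parameter $\alpha$ on $J$ such that $w'=w\times k$. Then

$$\sigma=k+\mu w,\qquad w=w_\perp+hk,$$

with a function $\mu$, a constant $|h|<1$, and $w_\perp\perp k$.

The affine map $w\mapsto\tilde w$ takes the circle to an ellipse on $S^2$, which must be a circle. So $B$ is a similarity on $k^\perp$. After rotating the candidate's axes,

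$$B|_{k^\perp}=\beta I,\qquad Bk=b+\gamma k,\qquad \tilde w=\beta w_\perp+\tilde hk,$$

where $\beta,\gamma>0$, $b\perp k$ and $\beta^2(1-h^2)+\tilde h^2=1$. Thus $\tilde w'=\tilde w\times k$, and $B\sigma=k+\tilde\mu\tilde w$ for some function $\tilde\mu$.

Compare components in the last equation. A nonzero $b$ is parallel to $w_\perp$ only at isolated points, so

$$\tilde\mu=\mu,\qquad (1+\mu h)b=0,\qquad \gamma-1=\mu(\tilde h-\gamma h). \tag{11}$$

If $\mu$ varied, (11) would give $b=0$, $\gamma=1$ and $\tilde h=h$, hence $B=I$. So $\mu$ is constant.

Suppose $\mu=0$. Then $b=0$, $\gamma=1$ and $\beta\ne1$. Hence $D=(\beta^{-2}-1)kk^T$ and $\epsilon=(\tilde h-h)k\ne0$. The two sides of (10) are then orthogonal along the entire path, so $\sigma\parallel k$ everywhere. This has been excluded.

Changing the signs of $w,\tilde w,d_g$ preserves (4)–(6) and the three types. We may therefore take $\mu>0$.

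Choose coordinates with $k=(0,0,1)$ and $w=(\sin\tau,0,\cos\tau)$ at $\alpha=0$. Let $\chi$ be the angle between $u$ and $w$. Both $\tau$ and $\chi$ lie in $(0,\pi)$. The solution of (4) rotates the initial $u$ by $-\mu\alpha$ about the initial $w$, and then by $-\alpha$ about $k$. With $\zeta=u_1+iu_2$ and $\varphi=\varphi_0-\mu\alpha$, this gives

$$\begin{aligned}
\zeta&=e^{-i\alpha}\left[\cos\chi\sin\tau+\sin\chi\left(\cos^2\tfrac\tau2\,e^{i\varphi}-\sin^2\tfrac\tau2\,e^{-i\varphi}\right)\right],\\
u_3&=\cos\chi\cos\tau-\sin\chi\sin\tau\cos\varphi.
\end{aligned} \tag{12}$$

The same formulas hold for $\tilde u$, with $\tilde\tau,\tilde\chi,\tilde\varphi_0$ and the same $\mu$. By (5), there are complex constants such that

$$\tilde\zeta=c_1\zeta+c_2\bar\zeta+c_3u_3+c_4.$$

The frequency $1+\mu$ occurs only in $\bar\zeta$, so $c_2=0$. The frequency $\mu$ then occurs only in $u_3$, so $c_3=0$. The same comparison shows that $u(J)$ is nonplanar. Two cases remain.

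(a) *$\mu\ne1$.* Comparing the moduli of the coefficients at frequencies $-1-\mu$ and $\mu-1$ gives $\tan^2(\tilde\tau/2)=\tan^2(\tau/2)$. Hence $\beta=1$, and $\tilde w=w$ and $B\sigma=\sigma$ on $J$. Lemma 2, applied to $u(J)$, gives $A=I$ and $d_a=0$.

Now $B=I+pk^T$ for some $p\ne0$. Along the entire path,

$$\tilde u=u,\qquad \tilde w=w+(k\cdot w-h)p.$$

Equation (6) and the constancy of $\tilde u\cdot\tilde w$ give

$$(k\cdot\sigma)\,u\times p=0,\qquad (k\cdot w-h)\,u\cdot p=0.$$

Suppose $k\cdot\sigma\ne0$ on an interval. There $u\parallel p$, so $k\cdot w=h$ and $\tilde w=w$. Equation (6) then forces $w\parallel p\parallel u$, which is impossible.

Hence $k\cdot\sigma\equiv0$. So $\tilde w$ and $w$ solve the same equation along the entire path, and they agree on $J$. Thus $k\cdot w\equiv h$, and the path is of type II.

(b) *$\mu=1$.* By (11),

$$B=\operatorname{diag}(\beta,\beta,\gamma),\quad \beta=\frac{\sin\tilde\tau}{\sin\tau},\quad \gamma=\frac{1+\cos\tilde\tau}{1+\cos\tau},\quad d_g=(\gamma-1)k. \tag{13}$$

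Since $B\ne I$, we have $\tilde\tau\ne\tau$ and $\gamma\ne1$. Along the entire path, $|\tilde w|=1$ reads

$$\beta^2(1-w_3^2)+(\gamma w_3+\gamma-1)^2=1.$$

The linear coefficient is nonzero, so $w_3\equiv h$ by continuity. Therefore $\sigma=\xi k+\eta w$ everywhere, for scalar functions $\xi,\eta$. The comparison that led to (11) gives $B\sigma=\xi k+\eta\tilde w$. Its third component is $(\gamma-1)(\xi-\eta)=0$, so the path is of type III.

Comparing the frequencies $-2$ and $-1$ in (12) also gives

$$|\cot\tilde\chi|\tan(\tilde\tau/2)=|\cot\chi|\tan(\tau/2). \tag{14}$$

At a known nonzero latitude, $\tilde\chi=\chi\ne\pi/2$. Then (14) contradicts $\tilde\tau\ne\tau$, and case (b) cannot occur.

*Step 3: $w$ describes no such circular arc.* We derive a contradiction. Choose an interval $J$, inside one piece, on which $w'\ne0$. Then $w$ is nonplanar on every subinterval of $J$. In particular,

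$$u-cw\ \text{ is not constant on any subinterval of }J,\ \text{for any real }c, \tag{15}$$

because this nonzero vector has a constant dot product with $w$.

If $\epsilon=0$, (10) would make $Dw$ constant. So $\epsilon\ne0$. Equation (10) also gives $(D\epsilon)\cdot w'=0$, so $D\epsilon=0$. Choose coordinates with

$$D=\operatorname{diag}(\delta_1,\delta_2,0),\qquad \epsilon=(0,0,\epsilon_3),\qquad \delta_1\epsilon_3\ne0.$$

The condition $|\tilde w|=1$ places $w$ on the curve

$$\Gamma:\qquad w\cdot w=1,\qquad \delta_1w_1^2+\delta_2w_2^2+2\epsilon_3w_3=\text{const}. \tag{16}$$

Nonplanarity implies $\delta_1\ne\delta_2$, and Lemma 1 implies that $\Gamma$ is irreducible. Extend the dot and cross products bilinearly to $\mathbb C^3$. The points of $\Gamma$ at infinity are the directions $\rho$ with $\rho\cdot\rho=\rho\cdot D\rho=0$. We claim that

$$A\rho\parallel B\rho\quad\text{for every such }\rho. \tag{17}$$

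The equations $\epsilon\times\sigma\,ds=D\,dw$ and $w\times\sigma\,ds=dw$ express $\sigma\,ds$ as a rational vector-valued differential on $\Gamma$. So $u$ solves a linear differential equation with meromorphic coefficients on the normalization of $\Gamma$. It continues analytically along every path that avoids finitely many poles. Defining $\tilde u,\tilde w$ by (5), the five products $u\cdot u$, $u\cdot w$, $\tilde u\cdot\tilde u$, $\tilde u\cdot\tilde w$ and $\tilde w\cdot\tilde w$ stay constant under this continuation.

Let $z$ be a local parameter at a point above $\rho$, so that $w$ has a pole at $z=0$. Continue $u$ to a sector with vertex $0$, and take derivatives and $\sigma$ with respect to $z$. Write $\|\cdot\|$ for the Hermitian norm.

Suppose $u$ is bounded near the vertex. On the middle ray, Cauchy's estimate gives $u\times\sigma=u'=O(1/|z|)$. Hence

$$\sigma=(\sigma\cdot u)u+O(1/|z|).$$

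Since $w\times\sigma=w'=O(\|w\|/|z|)$, it follows that

$$(\sigma\cdot u)\,w\times u=O(\|w\|/|z|).$$

The identity $w=(w\cdot u)u-u\times(u\times w)$ and $\|w\|\to\infty$ give $\|w\|=O(\|w\times u\|)$. Therefore $\sigma\cdot u$ and $\sigma$ are $O(1/|z|)$. By (10), the meromorphic vector $Dw$ then has no pole. By (16), $w_1$, $w_3$ and $w_2$ are bounded in turn, which is a contradiction.

So there is a sequence $z\to0$ along which $\|u\|\to\infty$ and $u/\|u\|\to\xi\ne0$. The constant products give $\xi\cdot\xi=\xi\cdot\rho=0$. Two orthogonal null vectors in $\mathbb C^3$ are parallel, so $\xi\parallel\rho$. Likewise, $A\xi$ and $B\rho$ are orthogonal null vectors. This proves (17).

(a) *$\delta_2\ne0$.* The points at infinity satisfy

$$(\rho_1^2:\rho_2^2:\rho_3^2)=(\delta_2:-\delta_1:\delta_1-\delta_2).$$

There are four of them, and no three are collinear. By (17), $A$ is a scalar multiple of $B$. The derivation of (10) now applies to $u$ and gives $Du'=\epsilon_a\times\sigma$, with $\epsilon_a=A^{-1}d_a$. Taking the dot product with $\epsilon$ gives

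$$0=\epsilon\cdot(\epsilon_a\times\sigma)=-(D\epsilon_a)\cdot w'.$$

So $D\epsilon_a=0$, and $\epsilon_a=c\epsilon$ for some $c$. Hence $D(u-cw)'=0$. The vector $u-cw$ has two constant components and constant norm, so it is constant. This contradicts (15).

(b) *$\delta_2=0$.* Rotate the candidate's axes so that $B$ is symmetric and positive definite. Then $B=\operatorname{diag}(1,\beta,\beta)$ with $\beta\ne1$.

Identify a vector $(x_1,x_2,x_3)$ with $(x_1,x_2+ix_3)$. The second component of (10) gives $\sigma_1=0$. With arc length as parameter, $\sigma=(0,e^{i\phi})$. For a vector $(x,\zeta)$, equation (4) reads

$$x'=\operatorname{Im}(\bar\zeta e^{i\phi}),\qquad \zeta'=ixe^{i\phi}. \tag{18}$$

Call a solution *special* on an interval if $\zeta-\zeta_0$ is a real multiple of $e^{i\phi}$ there, for some constant $\zeta_0$. By (18), a special solution equals

$$(0,\zeta_0)+r(\phi',e^{i\phi})$$

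with a real constant $r$.

The first component of (10) says that $w$ is special, with $\zeta_0=i\epsilon_3/\delta_1$. Since $w$ is nonplanar, its $r$ is nonzero, and $\phi'$ is not an affine function of $\cos\phi$ and $\sin\phi$ on any subinterval. By (15), $u=(x,\zeta)$ is not special on any subinterval. In particular, we can pass to a subinterval where $x'\ne0$.

The points at infinity are $(0,1,\pm i)$. By (17), $A$ preserves the plane $x_1=0$ and acts on it as a complex scalar $p$. Thus

$$\tilde u=(\kappa x+d_1,\ p\zeta+qx+d_2),$$

with $\kappa\ne0$ and $d_1$ real. The complex component of (6) gives

$$qx'=ie^{i\phi}Z,\qquad Z=(\beta\kappa-p)x+\beta d_1.$$

If $q\ne0$, then $Z\ne0$ and $\arg Z+\phi$ is constant. Hence

$$-\phi'=\operatorname{Im}(Z'/Z)=\operatorname{Im}\big(i(\beta\kappa-p)e^{i\phi}/q\big),$$

which has been excluded. So $q=0$, $Z=0$ and $p=\beta\kappa$. The real component of (6) now becomes

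$$\operatorname{Im}\left[\big((\beta^2-1)\kappa\bar\zeta+\beta\bar d_2\big)e^{i\phi}\right]=0.$$

This says that $u$ is special, a contradiction. Claims 1 and 3 are proved.

*Step 4: Critical paths.* Let $l=0$. On a path of type I, $n\cdot f=n\cdot u$ is constant. For any small vector $p$, replacing $(K_a,b_a)$ by $(K_a+pn^T,\ b_a-(n\cdot u)p)$ leaves the record unchanged. On a path of type II, $n\cdot a=n\cdot w$ is constant, and the same construction applies to the gyroscopes.

Consider a path of type III that is not of type I. Put $k=n$, and define $\alpha$ by $\sigma\,ds=(k+w)\,d\alpha$. Then (12) holds with $\mu=1$. Choose any $\tilde\tau\in(0,\pi)$, put $\tilde\varphi_0=\varphi_0$, and define $\tilde\chi\in(0,\pi)$ by (14) without the absolute values. Let $(\tilde u,\tilde w)$ be the precession with these parameters.

The last term of $\zeta$ in (12) is constant when $\mu=1$. Hence $\tilde u=Au+d_a$ with a positive diagonal matrix $A$. With $B,d_g$ as in (13), equations (5) and (6) hold. Taking $\tilde l=0$ gives $\tilde a=Ba+d_g$ and $\tilde f=Af+d_a$ under every timing. Different values of $\tilde\tau$ give different matrices $B^TB$, and thus different states. ∎

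**REMARK 1** The false states of types I and II have the true attitude history and latitude. They would survive even if the attitude were measured perfectly. Together with claim 3, this proves the comparison with an instrumented table made in Section I.

**REMARK 2** Some condition on the timing is necessary. Take a noncritical path with $n\cdot\sigma>0$ for a constant unit vector $n$, such as the two turns of Theorem 3 below. Run it at speed $v=(2-n\cdot w)/(n\cdot\sigma)$. Then $n\cdot a=2$, so $K_g$ and $b_g$ cannot be separated.

### C. Tumbling Programs and the Lever Arm

**THEOREM 3** *If the curve traced by $u$ in a ramped program is nonplanar, the system is observable for all sensors and lever arms. If this curve is planar and $l=0$, the system is unobservable. In particular, two ramped turns about nonparallel, nonvertical axes suffice, however small their angles. One turn never suffices.*

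**PROOF OF THEOREM 3** The proof of Theorem 2 uses the timing only through Theorem 1. So we need only show that a program of type II or III is also of type I.

Consider a turn with axis $k$. In type II, $n\perp k$ and $n\cdot w$ is constant, which forces $w\parallel k$. In type III, $w$ lies on a fixed line and on $S^2$. In either case $w$ is constant on every turn. All turns then have the axis $w$, and the path is of type I.

Two turns as stated move $u$ along arcs of two circles in different planes, so its curve is nonplanar. Under a single turn, adding a multiple of $k$ to $l$ does not change (2). ∎

The final theorem adds the lever arm to the model of [1].

**THEOREM 4** *Suppose $K_g$ and $K_a$ are known, and the motion has a generic timing or is a ramped program.*

1) *For any $l$, the attitude, latitude, biases and lever arm are jointly observable if and only if the path is not a rotation about a single fixed axis.*

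2) *If the path has a single axis $k$ and $k\times l\ne0$, then $b_g$ and $k\times l$ are determined. If, in addition, $L$ is known and $k\cdot w\ne0$, the attitude and $b_a$ are determined too.*

**PROOF OF THEOREM 4** Here $A=B=I$, and (5)–(7) give

$$d_a\times\sigma=d_g\times\sigma=(\tilde l-l)\times\sigma=0,\qquad d_g\times(\sigma\times l)=0.$$

If $\sigma$ takes two nonparallel values, then $d_a=d_g=\tilde l-l=0$. Otherwise, the axial component of $l$ does not enter (2). This proves claim 1.

In claim 2, $k\times\tilde l=k\times l$. The vector $d_g$ is parallel to both $k$ and $k\times l$, so it vanishes. A known latitude then gives $d_a\cdot w=0$. Since $d_a\parallel k$ and $k\cdot w\ne0$, we obtain $d_a=0$. ∎

**REMARK 3** Under these timing conditions, mounting the unit off the axis removes the false attitudes found in [1] for north-south rotation and, away from the equator, for vertical rotation. The Coriolis term in (2) separates the two solutions.

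## IV. AN IDEAL OBSERVER FOR TWO TURNS

Consider two ramped turns with nonparallel unit axes $k_1,k_2$, neither of them vertical or parallel to the Earth's axis. The state can be recovered without an initial guess.

1) On turn $j$, the output $y_g=K_g(\dot\theta k_j+w)+b_g$ lies on an elliptic cylinder with axis $b_g+\mathbb RK_gk_j$. No other quadric contains the data, because $\dot\theta$ is not algebraic on the ramp. The two cylinder axes meet at $b_g$.

2) The eccentric angle on each cylinder gives $\theta(t)$ up to a constant. Linear regression of $y_g$ on $\dot\theta,\cos\theta,\sin\theta,1$ gives $K_gk_j$ and $K_gw(\theta)$. These determine $G_j=K_g(k_j\times)K_g^{-1}$.

3) Up to scale, $P=K_gK_g^T$ is the only symmetric solution of $G_jP+PG_j^T=0$ for $j=1,2$. Indeed, a symmetric matrix commuting with rotations about two axes is scalar. The condition $|k_1|=1$ fixes the scale. This gives $K_g$, up to the choice of body axes, and then $w$ and the rotation $\Phi(s)$ with $u(s)=\Phi(s)u(0)$.

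4) Regress $y_a$ on $\dot\theta^2$, $\ddot\theta$ and the products of $\{1,\dot\theta\}$ with $\{1,\cos\theta,\sin\theta\}$. These functions are linearly independent by the growth argument in Theorem 1. The coefficients give $K_a(k_j\times l)$ and $r(s)=K_au(s)+b_a$.

5) Solve the linear equations $\Phi(s)u(0)=K_a^{-1}r(s)-K_a^{-1}b_a$ for $u(0)$, $K_a^{-1}$ and $K_a^{-1}b_a$. By Lemma 2, every solution near the true one is a multiple of it, so the solution space is a line. The conditions $|u(0)|=1$ and $\det K_a>0$ select one point. The vectors $k_j\times l$ then give $l$.

## V. CONCLUSIONS AND FUTURE WORKS

For affine sensors rotating about a fixed pivot at a nonpolar site, exactly three families of attitude paths fail to calibrate and align every unit under generic timing. At a known nonzero latitude only two remain, and both also defeat a perfectly instrumented table. A ramped program works for every unit exactly when the gravity direction leaves a circle in the body frame, which two turns achieve.

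These results concern exact data, and no simulation or noise analysis is offered. The two-turn observer relies on the Earth-rate signal, so it may be poorly conditioned for small angles or low-grade gyroscopes. Open problems include the most accurate tumbling programs, the extension to nonlinear and acceleration-dependent sensor errors, and the question of which critical paths become observable when the lever arm is nonzero.

## APPENDIX

### A. Proof of Lemma 1

The complex projective sphere is $\mathbb P^1\times\mathbb P^1$. Homogenized to degree two, $q$ cuts a curve of bidegree $(2,2)$ on it. Complex conjugation exchanges the two rulings. A component with infinitely many real points equals its conjugate, so its bidegree is $(2,2)$ or $(1,1)$. In the latter case it is a plane section. This proves claim 1.

The set $U$ has no isolated points, so it lies in the union of those components that meet it in infinite sets. Since $U$ is nonplanar, this union is an irreducible quartic or two distinct plane sections. A form of bidegree $(2,2)$ that vanishes on $U$ vanishes on this union. It is therefore a multiple of the form defining $\Gamma$. ∎

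### B. Proof of Lemma 2

For a suitable constant $c$, the polynomials

$$q_1=u\cdot(Au+d)-c,\qquad q_2=|Au+d|^2-1$$

vanish on $U$. Since $U$ is connected and nonplanar, neither $n\cdot u$ nor $(n\cdot u)^2$ is constant on it for any $n\ne0$.

If $q_1$ vanishes on all of $S^2$, then $d=0$ and $A=cI+(n\times)$ for some $n$. The equation $q_2=0$ makes $(n\cdot u)^2$ constant on $U$, so $n=0$.

Otherwise, Lemma 1 gives $q_2=2\beta q_1$ on $S^2$ for some real $\beta$. Thus $|(A-\beta I)u+d|$ is constant on $S^2$. It follows that $A-\beta I=\gamma R$, with $R$ a rotation, $\gamma$ real and $\gamma d=0$.

If $\gamma=0$, then $q_1=0$ makes $d\cdot u$ constant on $U$, so $d=0$. If $\gamma\ne0$, then $d=0$, and

$$u\cdot Ru=\cos\psi+(1-\cos\psi)(n\cdot u)^2$$

is constant on $U$, where $n$ and $\psi$ are the axis and angle of $R$. So $R=I$.

In every case $A$ is scalar and $d=0$. The conditions $|Au|=1$ and $\det A>0$ give $A=I$. ∎

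### C. Proof of Lemma 3

Put $\lambda=w\cdot l$. By the second line of (2), $F=u-\lambda w$ is constant. Since $|F|^2=1-2\lambda\sin L+\lambda^2$, so is $\lambda$. Then (1) gives $F\times\omega=0$, where $F$ is nonzero and not parallel to $w$.

The vector $w=a-\omega$ thus lies on a fixed line and on $S^2$, so it is constant. Hence $w\times\omega=0$ as well, and $\omega=0$. ∎

### D. Proof of Lemma 4

Suppose that not all the $E_i$ vanish along the solution. Then one of three cases occurs.

1) $E_3\ne0$ somewhere. Solve the relation for $\dot v$.

2) $E_3\equiv0$, and $E_1+2E_2v\ne0$ somewhere. Differentiate the relation, using $\dot E_i=vXE_i+YE_i$, and solve for $\dot v$.

3) $E_3\equiv0$ and $E_1+2E_2v\equiv0$, while $E_2\ne0$ somewhere. Differentiate $E_1+2E_2v=0$ and solve for $\dot v$.

So, on some compact interval $J$ with rational ends, $(x,v)$ solves one of countably many smooth autonomous differential equations. It stays in one member of a fixed countable exhaustion of that equation's domain by compact sets. Repeated differentiation gives

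$$|v^{(j)}|\le M_j\ \text{ on }J\quad\text{for all }j,$$

where $(J,M_0,M_1,\dots)$ belongs to a countable list that does not depend on the timing.

The timings that obey one such system of bounds form a closed set. This set has empty interior. Indeed, let $\psi$ be a bump function supported inside $J$. For large $N$, adding $N^{-j-1}\psi(t)\sin Nt$ to $s(t)$ is a small change in $C^j$, but it violates the bound on $s^{(j+2)}$.

The exceptional timings are therefore meagre. The space of timings is a $G_\delta$ subset of a Fréchet space, so the remaining timings are dense by Baire's theorem. ∎

## REFERENCES

[1] Wu, Y., Zhang, H., Wu, M., Hu, X., and Hu, D. Observability of strapdown INS alignment: A global perspective. *IEEE Transactions on Aerospace and Electronic Systems*, 48, 1 (2012). arXiv:1112.5282.

[2] Bar-Itzhack, I. Y., and Berman, N. Control theoretic approach to inertial navigation systems. *Journal of Guidance, Control, and Dynamics*, 11, 3 (1988), 237–245.

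[3] Goshen-Meskin, D., and Bar-Itzhack, I. Y. Observability analysis of piece-wise constant systems, Parts I and II. *IEEE Transactions on Aerospace and Electronic Systems*, 28, 4 (1992), 1056–1075.

[4] Lee, J. G., Park, C. G., and Park, H. W. Multiposition alignment of strapdown inertial navigation system. *IEEE Transactions on Aerospace and Electronic Systems*, 29, 4 (1993), 1323–1328.

[5] Zhang, H., Wu, Y., Wu, W., Wu, M., and Hu, X. Improved multi-position calibration for inertial measurement units. *Measurement Science and Technology*, 21 (2010), 015107.

[6] Savage, P. G. Improved strapdown inertial system calibration procedures, Part 2: Analytical derivations. Strapdown Associates, WBN-14020-2, 2017.

[7] Kozlov, A., Sazonov, I., and Vavilova, N. IMU calibration on a low grade turntable: Embedded estimation of the instrument displacement from the axis of rotation. *International Symposium on Inertial Sensors and Systems*, 2014.

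[8] Gao, W., Zhang, Y., and Wang, J. Research on initial alignment and self-calibration of rotary strapdown inertial navigation systems. *Sensors*, 15, 2 (2015). doi:10.3390/s150203154.

[9] Wu, Y., Zou, D., Liu, P., and Yu, W. Dynamic magnetometer calibration and alignment to inertial sensors by Kalman filtering. arXiv:1612.01044.

[10] Yang, Y., Geneva, P., Zuo, X., and Huang, G. Online self-calibration for visual-inertial navigation systems: Models, analysis and degeneracy. arXiv:2201.09170.

[11] Sturm, P. Critical motion sequences for monocular self-calibration and uncalibrated Euclidean reconstruction. *IEEE Conference on Computer Vision and Pattern Recognition*, 1997.

[12] Hartley, R. I. Self-calibration of stationary cameras. *International Journal of Computer Vision*, 22 (1997), 5–23.

[13] Sussmann, H. J. Single-input observability of continuous-time systems. *Mathematical Systems Theory*, 12 (1979), 371–393.
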